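# Trading Variance for Iterations: Near-Optimal Trust Region Optimization with Independent Actors in Cooperative Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region methods for cooperative multi-agent reinforcement learning score candidate policies by importance sampling, so they must control the variance of the sampling ratio. For a clipped method with $N$ agents and $A$ actions each, Le and Ta stated the rate $O(\sqrt{N\log A/K})$ for convergence to a Nash equilibrium in $K$ iterations. We determine, up to logarithmic factors, how the best possible rate depends on the variance that is allowed. For every integer $D\ge1$ we give a method with independent actors whose ratios are at most $(ADK)^{4D}$. After $K$ iterations, the largest gain available to a coalition of $t\le D$ agents is $\widetilde O(t/(DK))+O(\gamma^K)$ in expectation. Neither bound involves the number of agents, the number of states or a mismatch coefficient. The case $D=1$ gives a Nash gap of $O(\log K/K)$, and the case $D\asymp1/\varepsilon$ reaches gap $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. A lower bound shows that the dependence on $K$, $D$, $t$ and the horizon is optimal up to logarithms among methods that access the game through approximate importance-weighted values.

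## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) is commonly trained centrally and executed by independent actors. Kuba et al. [2] brought trust region policy optimization [3] to this setting by updating one agent after another and reweighting the joint advantage after each step. Le and Ta [1] showed that the resulting product of ratios can have variance exponential in the number of agents. They proposed to clip it. Their main theorem states that the clipped method returns an $\varepsilon_K$-Nash equilibrium with

$$\varepsilon_K=O\left(\frac{\bar\epsilon\sqrt{N\log A}}{(1-\gamma)\sqrt K}\right),\tag{1}$$

where $\bar\epsilon$ is the largest absolute advantage. They also ask whether trust region methods with independent actors can reach a global optimum.

The faster rates that we know of are of order $1/K$. They either depend on instance-specific constants [7] or require a separate best response for each agent [8]. None of them says how many iterations a given amount of variance can save, or what kind of equilibrium it can deliver. We address both questions.

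- We give a method with expected Nash gap at most $7\bar\epsilon\ln(eK)/((1-\gamma)^2K)$ and sampling ratios at most $(AK)^2$. Some change to the method of [1] is needed, because we show that (1) fails for the step size prescribed there.
- We show that ratios up to $(ADK)^{4D}$ reduce the gap by a further factor of about $D$, and protect against coalitions of up to $D$ agents. In particular, logarithmically many iterations suffice at a variance independent of $N$.
- We prove a lower bound that matches this trade-off up to logarithms. It also shows that global optimality cannot be guaranteed with polynomial variance, precision and iteration count.

Section 2 sets up the problem. Section 3 presents the method and its rate, and Section 4 the lower bound. Sections 5 and 6 cover related work and limitations. The proofs are in Appendix A.

## 2 Motivation

### 2.1 Background and Preliminaries

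**Problem formulation.** A cooperative Markov game has $N$ agents, a finite state space $\mathcal S$ and an action set $[A]=\{1,\dots,A\}$ for each agent, with $A\ge2$. It has a transition kernel $P$, a common reward $r$, a discount $\gamma\in[0,1)$ and an initial distribution $\rho$. Actors are independent: $\boldsymbol\pi(\boldsymbol a|s)=\prod_m\pi^m(a^m|s)$. We write $V_{\boldsymbol\pi}$, $Q_{\boldsymbol\pi}$ and $A_{\boldsymbol\pi}=Q_{\boldsymbol\pi}-V_{\boldsymbol\pi}$ for the value, action value and advantage. The objective is $J(\boldsymbol\pi)=V_{\boldsymbol\pi}(\rho)$, where $V(\rho)=\mathbb E_{s\sim\rho}V(s)$.

**Notations.** Let $V^{\max}(s)$ and $V^{\min}(s)$ be the largest and smallest value of a joint policy at $s$. Put

$$H=\frac1{1-\gamma},\qquad R=\max_s\big(V^{\max}(s)-V^{\min}(s)\big),\qquad\bar\epsilon=\max_{\boldsymbol\pi,s,\boldsymbol a}|A_{\boldsymbol\pi}(s,\boldsymbol a)|.$$

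The performance difference lemma [15] says that $V_{\boldsymbol\pi'}(s)-V_{\boldsymbol\pi}(s)$ is the expected discounted sum of $A_{\boldsymbol\pi}$ along a trajectory of $\boldsymbol\pi'$ from $s$. Hence $R\le\bar\epsilon H$. For rewards in $[0,1]$ we also have $R\le H$.

**Nash policies and coalitions.** We measure progress by a gap that is at least as demanding as the Nash gap.

**Definition 1.** A *$t$-deviation* from $\boldsymbol\pi$ selects, at every time step, at most $t$ agents and their actions. The selection may be random and may depend on the history. The other agents draw their actions from $\boldsymbol\pi$. We write $\mathrm{Gap}_t(\boldsymbol\pi)$ for the supremum of the increase in $J$ over all $t$-deviations.

If $\mathrm{Gap}_1(\boldsymbol\pi)\le\varepsilon$, then $\boldsymbol\pi$ is an $\varepsilon$-Nash equilibrium. At the other extreme, $\mathrm{Gap}_N(\boldsymbol\pi)=V^{\max}(\rho)-J(\boldsymbol\pi)$ is the global optimality gap.

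**Variance budget.** Trust region surrogates are built from expectations $\mathbb E_{\boldsymbol a\sim\boldsymbol\pi}[w(\boldsymbol a)A_{\boldsymbol\pi}(s,\boldsymbol a)]$, where $w$ is a sampling ratio, possibly clipped. As in [1], the variance of one sample is at most $\bar\epsilon^2\,\mathbb E_{\boldsymbol\pi}w^2$. We treat this second moment as a resource.

**Definition 2.** In each iteration a method deploys one joint policy $\boldsymbol\pi$ and may ask finitely many adaptive queries $(s,w)$. Here $w\ge0$ is a function of the joint action with

$$\mathbb E_{\boldsymbol\pi(\cdot|s)}w\le1,\qquad\mathbb E_{\boldsymbol\pi(\cdot|s)}w^2\le B.$$

A *$(B,\tau)$-critic* answers each query with a number within $\tau$ of $\mathbb E_{\boldsymbol\pi(\cdot|s)}[w\,Q_{\boldsymbol\pi}(s,\cdot)]$. The method has no other access to $r$ or $P$.

An iteration is thus one policy evaluation, as in [1], whose analysis assumes exact expectations ($\tau=0$). Our $B$ covers the whole ratio, including that of the agent being updated. Without a bound on $B$, exact policy iteration over all $A^N$ joint actions would converge linearly to a deterministic optimal policy.

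### 2.2 Rate of the clipped update

Starting from uniform policies, the method of [1] visits the agents in a random order and sets

$$\pi^m_{k+1}(a|s)\propto\pi^m_k(a|s)\exp\Big(\beta^{-1}\,\mathbb E_{\boldsymbol a^{-m}\sim\boldsymbol\pi_k}\big[\min(\Re,1)\,Q_{\boldsymbol\pi_k}(s,a,\boldsymbol a^{-m})\big]\Big).\tag{2}$$

Here $\Re$ is the ratio of new to old probabilities of the agents already updated, and $\beta=\bar\epsilon\sqrt{2NK/\log A}$. The output is a uniformly random iterate.

The proof of (1) bounds the regret against one fixed deviation. The Nash gap of a random iterate allows a different deviation for every iterate, and it can be much larger.

**Proposition 1.** Suppose $64\le\beta\le K/1500$. There is a one-state game with $N=2$, $A=600$, $\gamma=0$ and $\bar\epsilon=1$ in which, for any update orders, at least one eighth of the iterates $\boldsymbol\pi_0,\dots,\boldsymbol\pi_{K-1}$ of (2) have Nash gap above $1/50$.

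The prescribed $\beta$ satisfies the hypothesis for all large $K$. The worst-case expected gap therefore stays at least $1/400$, contrary to (1). The cause is the inertia of multiplicative updates, which Anagnostides et al. [10] used to prove exponential lower bounds for unclipped dynamics.

## 3 Method

### 3.1 Multi-agent trust region optimization with an anchored Hamming ball

Our trust region limits how many agents change their action at each state. A *plan* $b$ assigns a joint action $b(s)\in[A]^N$ to every state. For $\boldsymbol c\in[A]^N$ and $\eta\in(0,1]$, define

$$\nu_{\boldsymbol c}(\boldsymbol a)=\prod_{m=1}^N\Big((1-\eta)\mathbf 1\{a^m=c^m\}+\frac\eta A\Big).$$

The plan $b$ gives the independent actors $\boldsymbol\pi_b(\cdot|s)=\nu_{b(s)}$, with value $V_b$. Let $\operatorname{dist}$ denote Hamming distance. The *region* $\mathcal B(x,d)$ with anchor $x$ and radius $d$ consists of the plans $b$ such that $\operatorname{dist}(b(s),x(s))\le d$ for all $s$.

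> **Algorithm 1.** Anchored trust region optimization.
>
> **Input:** integers $K,D\ge1$ and any plan $x_0$.
>
> Set $\eta=1/(DK)$, $L=\min\{K,\lceil H\ln(eDK)\rceil\}$ and $I=\lfloor K/L\rfloor$.
>
> **Procedure** $\mathrm{Phase}(x,d)$. Start from $b=x$, repeat (a) to (c) $L$ times, and return $b$.
>
> - (a) Deploy $\boldsymbol\pi_b$.
> - (b) At each state $s$, query $w=\nu_{\boldsymbol c}/\nu_{b(s)}$ for every $\boldsymbol c$ with $\operatorname{dist}(\boldsymbol c,x(s))\le d$.
> - (c) Replace each $b(s)$ by a $\boldsymbol c$ with the largest answer.
>
> **Main loop.**
>
> 1. For $p=0,\dots,I-2$, set $x_{p+1}=\mathrm{Phase}(x_p,2D-1)$.
> 2. Draw $p\in\{0,\dots,I-1\}$ and $d\in\{0,\dots,D-1\}$ independently and uniformly.
> 3. Output $\bar{\boldsymbol\pi}=\boldsymbol\pi_b$ for $b=\mathrm{Phase}(x_p,d)$.

The algorithm uses $IL\le K$ iterations and needs no knowledge of $\rho$, $R$ or $t$. Step (c) is unchanged if advantages replace action values. For $D=1$, steps (b) and (c) form one sequential pass over the agents. Each agent scores its $A$ actions with its teammates at the anchor, and replaces the current proposal if it finds a better one.

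**Lemma 1 (Ratio bound).** Every weight in Algorithm 1 has mean $1$ and is at most $B_D=(ADK)^{4D-2}$. In particular its second moment is at most $B_D$.

*Proof.* Both $\boldsymbol c$ and $b(s)$ are within distance $2D-1$ of $x(s)$, so they differ for at most $4D-2$ agents. Each of these contributes a factor at most $A/\eta=ADK$. Every other agent contributes $1$. ∎

### 3.2 Convergence Analysis

**Theorem 1.** Run Algorithm 1 with any $(B_D,\tau)$-critic, $\tau\ge0$. For every initial distribution and every $1\le t\le D$,

$$\mathbb E\,\mathrm{Gap}_t(\bar{\boldsymbol\pi})\le\frac{6\,tRH\ln(eDK)}{DK}+2\gamma^KR+4\tau H^2.$$

The supremum over deviations is inside the expectation. Two choices of $D$ are of particular interest.

**Corollary 1.** Let $\tau=0$.

1. With $D=1$, all ratios are at most $(AK)^2$, and for every $K\ge1$,
$$\mathbb E\,\mathrm{Gap}_1(\bar{\boldsymbol\pi})\le\frac{7RH\ln(eK)}K\le\frac{7\bar\epsilon\ln(eK)}{(1-\gamma)^2K}.$$
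2. Let $0<\varepsilon\le R$ and $D=\lceil4tR/\varepsilon\rceil$. Then $K=\lceil H\ln(4R/\varepsilon)\rceil$ iterations give $\mathbb E\,\mathrm{Gap}_t(\bar{\boldsymbol\pi})\le\varepsilon$. The ratios are at most $\exp(\widetilde O(tR/\varepsilon))$, whatever $N$ and $|\mathcal S|$ are.

The proof rests on two lemmas. Choosing a plan in $\mathcal B(x,d)$ is a single-agent Markov decision process. Let $W_{x,d}$ be its optimal value function. It is nondecreasing in $d$, and $W_{x,0}=V_x$.

**Lemma 2 (One phase).** Put $\delta=\gamma^LR+2\tau H^2$. The plan $b=\mathrm{Phase}(x,d)$ satisfies $V_b\ge W_{x,d}-\delta$ at every state. If $\tau=0$, no update in the phase decreases the value of any state.

**Lemma 3 (Deviations).** If $b\in\mathcal B(x,d)$, then every $t$-deviation from $\boldsymbol\pi_b$ has value at most $W_{x,d+t}(\rho)+t\eta RH$.

Lemma 3 bounds the deviations of all agents and coalitions by one value function. This is why neither $N$ nor a mismatch coefficient appears. Together the lemmas bound the gap, up to small errors, by $W_{x,d+t}(\rho)-W_{x,d}(\rho)$. These differences telescope over the radius, which yields the factor $t/D$. They then telescope over the phases, which yields $1/I$. Appendix A.1 gives the details.

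### 3.3 Discussion

Table 1 compares iteration counts for Nash gap $\varepsilon$ with exact evaluation, at a fixed discount and reward scale.

| Method | Iterations |
|---|---|
| Clipped sequential update, as stated in [1] | $N\log A/\varepsilon^2$ |
| Projected ascent, cooperative case [5] | $\kappa NA/\varepsilon^2$ |
| Policy mirror descent [6] | $\kappa\sqrt N/(c\,\varepsilon^2)$ |
| Natural policy gradient, asymptotically [7] | $\kappa\sqrt N/(c\,\Delta\,\varepsilon)$ |
| Coordinate ascent [8], with policy iteration for best responses | $N\log(1/\varepsilon)/\varepsilon$ |
| Algorithm 1, $D=1$ | $\log(1/\varepsilon)/\varepsilon$ |
| Algorithm 1, any $D$ | $\big(1+\frac1{D\varepsilon}\big)\log(1/\varepsilon)$ |

*Table 1. Here $\kappa$ is a mismatch coefficient, whose definition varies between papers. The constant $c$ is a lower bound on the probability of greedy actions along the run, and $\Delta$ is a suboptimality gap. The row for [8] adapts their episodic method to the present setting.*

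**Horizon.** In terms of $\bar\epsilon$, Corollary 1(1) is smaller than (1) once $K\gtrsim H^2\ln^2(eK)/(N\log A)$. For rewards in $[0,1]$, both expressions have the worst-case horizon factor $H^2$.

**Variance.** The variance bound of [1] counts only the teammates' part of the ratio, which clipping keeps at most $1$. For $D=1$ our teammates' part is at most $AK$. It is exactly $1$ if the first joint action of a rollout may be drawn from the anchor policy.

**Cost of an iteration.** The methods of [5, 6, 7] need no coordination during training, whereas ours compares proposals centrally. It asks at most $(NA)^{2D-1}$ queries per state and iteration. The next section shows that both the variance and the number of queries must grow exponentially with the speed-up, up to logarithms in the exponent.

## 4 Lower Bound

**Theorem 2.** Fix $A\ge2$, $\gamma\in[1/2,1)$, an integer $K\ge H$, $B\ge1$ and $\tau\in(0,1]$. Put

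$$\ell=2\Big\lceil\log_A\frac{16K}\tau\Big\rceil,\qquad n=\Big\lceil9\log_A\frac{64K^2\ell B}{\tau^2}\Big\rceil,$$

and let $N\ge n$. For every randomized method with $K$ iterations, there are a game with $R\le1$ and a $(B,\tau)$-critic such that the output $\bar{\boldsymbol\pi}$ satisfies

$$\mathbb E\,\mathrm{Gap}_t(\bar{\boldsymbol\pi})\ge\frac{tH}{2^{14}\,n\ell K}\quad(1\le t\le n),\qquad\mathbb E\,\mathrm{Gap}_t(\bar{\boldsymbol\pi})\ge\frac18\quad(n\le t\le N).$$

These bounds hold even if only fixed coalitions with stationary independent policies may deviate. They also hold if the condition $\mathbb Ew^2\le B$ is dropped and the method instead asks at most $B$ queries in total.

In particular, the case $t=1$ applies to the ordinary Nash gap.

The hard game is a chain of *gates*, spaced about $H$ states apart. A gate pays only if most of $n$ agents guess a secret key, and this event is too rare to detect within the budget $B$. The key can be learned once the preceding gate has become valuable, but that information travels at most $\ell$ states per iteration. Until then, the first unopened gate offers a profitable deviation.

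**Corollary 2 (Minimax rate).** Let $\gamma\ge1/2$, $t\le D$, $K\ge H\ln(eDK)$, $B=(ADK)^{4D}$ and $\tau=1/(DKH)$. Let $\varepsilon^*$ be the best worst-case value of $\mathbb E\,\mathrm{Gap}_t$ after $K$ iterations. The worst case is over all $(B,\tau)$-critics and all games with $A$ actions per agent, discount $\gamma$ and $R\le1$. With $\lambda=\log_A(ADK)$ and an absolute constant $c_0>0$,

$$\frac{c_0}{\lambda^2}\cdot\frac{tH}{DK}\ \le\ \varepsilon^*\ \le\ 11\ln(eDK)\cdot\frac{tH}{DK}.$$

Up to powers of $\log(ADK)$, the optimal rate is therefore

$$\frac{t}{(1-\gamma)\,K\log B}.$$

When $A\ge DK$ we have $\lambda\le2$, and the two bounds differ by a single logarithm.

**Global optimality.** Theorem 1 with $t=D=N$ gives convergence to the global optimum with independent actors, at a variance exponential in $N$. By Theorem 2, an expected optimality gap below $1/8$ forces $n>N$, and hence $BK/\tau=A^{\Omega(N)}$. In the model of Definition 2, the question of [1] thus has a negative answer for methods with polynomial resources.

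## 5 Related Work

**Multi-agent trust region optimization.** The closest work is that of Le and Ta [1], which supplies our setting and identifies the second moment of the ratio as the quantity to control. Kuba et al. [2] prove asymptotic convergence of sequential updates. Zhao et al. [11] obtain global optimality for actors that condition on each other's actions. Xiong and Singh [12] use importance sampling with controlled variance to reduce communication.

**Convergence to Nash equilibria.** Rates for independent learners in Markov potential games appear in [4, 5, 6, 7]. Etesami [9] obtains a mismatch-free $\widetilde O(T^{-1/4})$ bound under bandit feedback, with additional error terms that include a transition-sensitivity term. Song, Mei and Bai [8] telescope the gains of successive best responses, and our sum over phases is the same potential argument. Bertsekas [13] studies policy iteration that improves one agent at a time.

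**Coalitions.** Stability against coalitions goes back to Aumann [16]. For static team problems, local optimality against groups of bounded size is known as $k$-optimality [17].

**Techniques.** Lemma 2 is the classical bound for approximate policy iteration [14], which we reprove for completeness. The random radius is a form of the ball-growing argument from graph decomposition [18]. Definition 2 is a statistical query model in the spirit of Kearns [19]. The lower bound borrows the chain structure of optimization lower bounds [20] and the use of concentration to hide a reward from lower bounds on adaptivity [21].

## 6 Conclusion

We have characterized, up to logarithms, how variance, iterations and coalition size trade off for cooperative independent actors. Polynomial variance gives a Nash gap of $O(\log K/K)$ with no dependence on the size of the game. A larger budget $B$ improves the rate by a factor of roughly $\log B$, until linear convergence takes over.

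Several limitations remain. The analysis is tabular with a fully observed state, and we report no experiments. Large $D$ is expensive per iteration. The lower bound needs $\tau>0$, although it depends on $\tau$ only logarithmically, and it does not cover methods that estimate the transition kernel. We do not know whether the logarithm in Theorem 1 can be removed.

## Appendix A Omitted Proofs

### A.1 Proofs for the convergence rate

For $V:\mathcal S\to\mathbb R$, let $q_V(s,\boldsymbol a)=r(s,\boldsymbol a)+\gamma\sum_{s'}P(s'|s,\boldsymbol a)V(s')$. Define

$$(T_bV)(s)=\mathbb E_{\nu_{b(s)}}q_V(s,\cdot),\qquad(T_{x,d}V)(s)=\max_{\operatorname{dist}(\boldsymbol c,x(s))\le d}\mathbb E_{\nu_{\boldsymbol c}}q_V(s,\cdot).$$

These operators are monotone $\gamma$-contractions in the supremum norm, with fixed points $V_b$ and $W_{x,d}$. The function $W_{x,d}$ is the value of a plan in $\mathcal B(x,d)$, so $V^{\min}\le W_{x,d}\le V^{\max}$. Inequalities between functions are pointwise.

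**Proof of Lemma 2.** Write $T=T_{x,d}$ and $W=W_{x,d}$. Let $b_0=x,b_1,\dots,b_L$ be the plans of the phase, and put $V_j=V_{b_j}$. All these plans lie in $\mathcal B(x,d)$, so $V_j\le W$ and $TV_j\ge V_j$.

The exact answer to the query for $\boldsymbol c$ is $\mathbb E_{\nu_{\boldsymbol c}}q_{V_j}(s,\cdot)$. Therefore

$$T_{b_{j+1}}V_j\ge TV_j-2\tau\ge V_j-2\tau.$$

Applying $T_{b_{j+1}}$ repeatedly gives $V_{j+1}\ge V_j-2\tau H$. This proves monotonicity when $\tau=0$. In general,

$$V_{j+1}=T_{b_{j+1}}V_{j+1}\ge T_{b_{j+1}}V_j-2\gamma\tau H\ge TV_j-2\tau H,$$

because $1+\gamma H=H$. Subtracting from $W=TW$ yields

$$\|W-V_{j+1}\|_\infty\le\gamma\|W-V_j\|_\infty+2\tau H.$$

Since $\|W-V_0\|_\infty\le R$, the claim follows by induction. ∎

**Proof of Lemma 3.** Let $W=W_{x,d+t}$. The Bellman equations for $V^{\min}$ and $V^{\max}$ show that $q_W(s,\cdot)$ takes values in $[V^{\min}(s),V^{\max}(s)]$. This interval has length at most $R$.

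Suppose that at state $s$ the deviation selects a set $C$ with $|C|\le t$ and actions $\boldsymbol a^C$. Let $\mu$ be the resulting law of the joint action. Let $\boldsymbol c$ equal $\boldsymbol a^C$ on $C$ and $b(s)$ elsewhere, so that $\operatorname{dist}(\boldsymbol c,x(s))\le d+t$. The laws $\mu$ and $\nu_{\boldsymbol c}$ differ only through the exploration of the agents in $C$. Their total variation distance is thus at most $t\eta$, and

$$\mathbb E_\mu q_W(s,\cdot)\le\mathbb E_{\nu_{\boldsymbol c}}q_W(s,\cdot)+t\eta R\le W(s)+t\eta R.$$

Along the deviation we therefore have $\mathbb E[r_j+\gamma W(s_{j+1})-W(s_j)]\le t\eta R$ at every time $j$. Multiply by $\gamma^j$ and sum over $j\ge0$. ∎

**Proof of Theorem 1.** The queries are admissible by Lemma 1. Condition on $x_0,\dots,x_{I-1}$, which are fixed before $(p,d)$ is drawn. Write $F_p(d)=W_{x_p,d}(\rho)$. Lemmas 2 and 3 give

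$$\mathrm{Gap}_t(\bar{\boldsymbol\pi})\le F_p(d+t)-F_p(d)+\delta+t\eta RH.\tag{3}$$

The function $F_p$ is nondecreasing and $t\le D$, so

$$\sum_{d=0}^{D-1}\big(F_p(d+t)-F_p(d)\big)=\sum_{j=0}^{t-1}\big(F_p(D+j)-F_p(j)\big)\le t\big(F_p(2D-1)-V_{x_p}(\rho)\big).$$

For $p\le I-2$, Lemma 2 gives $F_p(2D-1)\le V_{x_{p+1}}(\rho)+\delta$. For $p=I-1$ we use $F_p(2D-1)\le V^{\max}(\rho)$. Hence

$$\sum_{p=0}^{I-1}\big(F_p(2D-1)-V_{x_p}(\rho)\big)\le R+I\delta.$$

Averaging (3) over $(p,d)$ and using $t\le D$, we obtain

$$\mathbb E\,\mathrm{Gap}_t(\bar{\boldsymbol\pi})\le\frac{tR}{DI}+\frac{tRH}{DK}+2\gamma^LR+4\tau H^2.\tag{4}$$

We have $I\ge K/(2L)$ and $L\le2H\ln(eDK)$. The first term is thus at most $4tRH\ln(eDK)/(DK)$. Since $\gamma\le e^{-1/H}$, we also have $2\gamma^L\le2\gamma^K+1/(DK)$. Substituting both bounds into (4) proves the theorem. ∎

**Proof of Corollary 1.** For part 1, use $2\gamma^K\le2e^{-K/H}\le H/K$ in Theorem 1, and then $R\le\bar\epsilon H$.

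In part 2 we have $D\ge4R/\varepsilon$, so $L=K$ and $I=1$. Also $K\ge H$. The first three terms of (4) are then at most $\varepsilon/4$, $\varepsilon/4$ and $\varepsilon/2$. The ratio bounds follow from Lemma 1. ∎

### A.2 Proofs for the lower bound

**The game.** Let $h=\lfloor H\rfloor\ge2$ and $M=2\lceil K\ell/h\rceil$. Since $\ell$ is even and $K\ell\ge h\ge H/2$,

$$M\le K\ell,\qquad M\le8K\ell/H,\qquad Mh/2\ge K\ell.\tag{5}$$

The states are $0,1,\dots,Mh$ and an absorbing state $\bot$ with reward zero. Each state $i\ge1$ has a key $z_i\in[A]^n$. Agents beyond the first $n$ have no effect.

- State $0$ pays $1/2$ and moves to $\bot$.
- The states $h,2h,\dots,Mh$ are *gates*. At gate $i$, put
$$f_i(\boldsymbol a)=\tfrac1n\,|\{m\le n:a^m=z_i^m\}|,\qquad g_i=\max(4f_i-3,0).$$
The reward is $g_i/2$. The next state is $i-1$ with probability $(1+f_i)/4$, and $\bot$ otherwise.
- The other states $i\ge1$ are *relays*. A relay pays nothing. It moves to $i-1$ if $a^1=z_i^1$, and to $\bot$ otherwise.

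The distribution $\rho$ is uniform on the $M$ gates.

For a given policy, let $p_i=\pi^1(z_i^1|i)$. Its value satisfies

$$V(i)=\gamma p_iV(i-1)\ \text{ at a relay},\qquad V(i)=\frac{\mathbb Eg_i}2+\gamma\,\frac{1+\mathbb Ef_i}4\,V(i-1)\ \text{ at a gate}.\tag{6}$$

By induction all values lie in $[0,1]$, so $R\le1$. Moreover, increasing any $p_i$, $\mathbb Ef_i$ or $\mathbb Eg_i$ cannot decrease any value.

**Lemma 4 (Unopened gates force a gap).** Suppose $\mathbb Eg_i\le1/4$ at every gate $i>K\ell$. For each $t\le n$, some fixed coalition of at most $t$ agents can gain at least $t/(1024nM)$. The first $n$ agents together can gain at least $3/16$. Both deviations use stationary independent policies.

*Proof.* By (5), at least half of the gates exceed $K\ell$. Let the first $n$ agents play the key at every state. The reward at each such gate rises by at least $3/8$, and no term in (6) decreases. This gives the second claim.

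For the first claim, let $i$ be the lowest gate with $\mathbb Eg_i<1/2$. State $i-h$ is either $0$ or a gate with expected reward at least $1/4$, so $V(i-h)\ge1/4$. Let $\Lambda=\prod_{i-h<j<i}p_j$. Then

$$V(i)=\frac{\mathbb Eg_i}2+\gamma^h\Lambda\,\frac{1+\mathbb Ef_i}4\,V(i-h),\qquad\gamma^h\ge(1-1/H)^H\ge\frac14.$$

If $\Lambda\le1/2$, let agent 1 play the keys of these relays. This raises $\Lambda$ to $1$, and raises $V(i)$ by at least $\frac14\cdot\frac12\cdot\frac14\cdot\frac14=\frac1{128}$.

Suppose instead that $\Lambda>1/2$. From $g_i\ge4f_i-3$ we get $\mathbb Ef_i<7/8$. The probabilities with which the first $n$ agents miss their keys at $i$ therefore sum to more than $n/8$. Let the $t$ agents with the largest miss probabilities play their keys at $i$. Then $\mathbb Ef_i$ rises by at least $t/(8n)$, and $\mathbb Eg_i$ does not fall. Thus $V(i)$ rises by at least $\frac14\cdot\frac12\cdot\frac t{32n}\cdot\frac14=\frac t{1024n}$.

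In both cases no value decreases, and $\rho(i)=1/M$. ∎

Put $\theta=\tau^2/(4B)$. For an index $k\ge1$, consider two conditions on a policy $\boldsymbol\pi$:

- $(\mathrm a_k)$ At every gate $i>(k-1)\ell$, we have $\boldsymbol\pi(f_i>3/4\mid i)\le\theta$.
- $(\mathrm b_k)$ The product of $p_i$ over the relays with $(k-1)\ell<i\le k\ell$ is at most $\tau/2$.

**Lemma 5 (Distant states look worthless).** Let $k\le K$ and suppose $\boldsymbol\pi$ satisfies $(\mathrm a_k)$ and $(\mathrm b_k)$. Then the exact answer to every admissible query $(i,w)$ with $i>k\ell$ lies in $[0,\tau]$.

*Proof.* Consider a trajectory from $i-1\ge k\ell$. By $(\mathrm b_k)$, it reaches state $(k-1)\ell$ with probability at most $\tau/2$, and the value there is at most $1$. Before that, each gate it visits pays at most $\theta/2$ in expectation and is passed with probability at most $1/2$. These gates contribute at most $\theta$ in total. Hence $V(i-1)\le\tau/2+\theta\le3\tau/4$.

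If $i$ is a relay, then $0\le Q(i,\cdot)\le V(i-1)$, and $\mathbb Ew\le1$ finishes the proof. If $i$ is a gate, then $0\le Q(i,\cdot)\le\frac12\mathbf 1\{f_i>3/4\}+V(i-1)$. By the Cauchy–Schwarz inequality,

$$\mathbb E_{\boldsymbol\pi}\big[w\,\mathbf 1\{f_i>3/4\}\big]\le\sqrt{B\theta}=\tau/2.\tag{7}$$

The answer is therefore at most $\tau/4+3\tau/4=\tau$. ∎

**Proof of Theorem 2.** Draw the keys independently and uniformly, independently of the method's random seed.

*An idealized run.* In iteration $k=1,\dots,K$, answer queries exactly at the states $i\le k\ell$, and answer $0$ elsewhere. Let $\boldsymbol\pi_1,\dots,\boldsymbol\pi_K$ be the deployed policies and $\boldsymbol\pi_{K+1}$ the output. Transitions never increase the state index. By induction, everything that happens through iteration $k$ is a function of the seed and the keys $z_i$ with $i\le k\ell$. In particular, $\boldsymbol\pi_k$ is independent of the keys with $i>(k-1)\ell$.

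*Condition* $(\mathrm a_k)$. For a fixed joint action and a uniform key, $nf_i$ is binomial with parameters $n$ and $1/A$. We claim that

$$\Pr(f_i>3/4)\le A^{-n/9}.\tag{8}$$

For $A=2$, Hoeffding's inequality gives the bound $e^{-n/8}\le2^{-n/9}$. For $A\ge3$, a union bound over the set of matching agents gives $2^nA^{-3n/4}$. This suffices because $\log_32<3/4-1/9$.

By (8) and Markov's inequality, $\boldsymbol\pi_k$ violates $(\mathrm a_k)$ at a given gate with probability at most $A^{-n/9}/\theta\le1/(16K^2\ell)$. By (5) there are at most $(K+1)M\le2K^2\ell$ pairs of an index $k\le K+1$ and a gate. The total failure probability is at most $1/8$.

*Condition* $(\mathrm b_k)$. No two consecutive states are gates, so the window in $(\mathrm b_k)$ contains at least $\ell/2$ relays. Given $\boldsymbol\pi_k$, their numbers $p_i$ are independent with mean $1/A$. Their product has mean at most $A^{-\ell/2}\le\tau/(16K)$. Markov's inequality and a union bound over $k\le K$ give total failure probability at most $1/8$.

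*The variant with at most $B$ queries.* The second-moment condition was used only in (7). Consider the $j$-th query of the idealized run. On the event that it is asked in iteration $k$ at a gate $i>k\ell$, the key $z_i$ is still uniform given the query and the deployed policy. By (8), $\mathbb Ew\le1$ and Markov's inequality, the left side of (7) exceeds $\tau/2$ with probability at most $2A^{-n/9}/\tau$. Over all queries this adds a failure probability of at most $2BA^{-n/9}/\tau\le1/32$.

*The actual run.* In either variant, with probability at least $23/32$ none of these failures occurs. By averaging, we can fix keys for which this remains true over the seed alone. For this game, let the critic give the idealized answer whenever that is within $\tau$ of the exact answer, and the exact answer otherwise. This critic is always $\tau$-accurate.

When no failure occurs, Lemma 5 shows, query by query, that the actual and idealized runs coincide. The output then satisfies $(\mathrm a_{K+1})$, so $\mathbb Eg_i\le\theta\le1/4$ at every gate $i>K\ell$. Gaps are nonnegative. Lemma 4 and (5) therefore give, for $t\le n$,

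$$\mathbb E\,\mathrm{Gap}_t(\bar{\boldsymbol\pi})\ge\frac{23}{32}\cdot\frac{tH}{8192\,n\ell K}\ge\frac{tH}{2^{14}\,n\ell K}.$$

For $t\ge n$ they give $\mathbb E\,\mathrm{Gap}_t(\bar{\boldsymbol\pi})\ge\frac{23}{32}\cdot\frac3{16}>\frac18$. ∎

**Proof of Corollary 2.** The hypotheses give $B\ge B_D$, $2\gamma^K\le1/(DK)$ and $4\tau H^2=4H/(DK)$. The upper bound follows from Theorem 1.

Since $H\le K$, the parameters of Theorem 2 satisfy $\ell\le10\lambda$ and $n=O(D\lambda)$. They also satisfy $n\ge9\log_AB\ge36D\ge t$. The first bound of Theorem 2 now gives the claim. ∎

### A.3 Proof for the clipped update

**Proof of Proposition 1.** Let $\alpha=1/\beta\le1/64$ and $\xi=3/(2\alpha K)\le1/1000$. Put $\sigma=\mathbf 1\{a^1\le300\}$ and $\chi=\mathbf 1\{a^2=1\}$, and define

$$r=\xi\sigma(1-\chi)+\chi(\sigma-3/4).$$

The smallest reward is $-3/4$ and the largest is $1/4$, so $\bar\epsilon=1$.

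Let $x_k$ and $y_k$ be the probabilities of $\sigma=1$ and $\chi=1$ under $\boldsymbol\pi_k$. Let $u_k$ and $v_k$ be their log-odds, so $u_0=0$ and $v_0=-\ln599$. The agent that updates first multiplies each of its probabilities by at least $e^{-\alpha}$. All clipped weights in (2) therefore lie in $[1-\alpha,1]$. For either order,

$$\alpha(1-\alpha)\xi\le u_{k+1}-u_k\le\alpha(\xi+y_k),\qquad v_{k+1}-v_k\le\alpha(x_k-3/4+\alpha).\tag{9}$$

In particular $u_k\ge0$, and hence $x_k\le1/2+u_k/4$.

Put $\zeta_k=\alpha\xi k=3k/(2K)$. We show by induction that $u_k\le\zeta_k+1/8$ for $k\le K$. This holds at $k=0$. Suppose it holds up to $k$. For $1\le j\le k$, the average of $\zeta_0,\dots,\zeta_{j-1}$ is at most $3/4$, so (9) gives

$$v_j-v_0\le\alpha j\Big(\frac3{16}+\frac1{32}-\frac14+\frac1{64}\Big)=-\frac{\alpha j}{64}.$$

Thus $y_j\le e^{-\alpha j/64}/599$ for all $0\le j\le k$. Using $1/(1-e^{-z})\le1+1/z$ for $z>0$, we obtain

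$$u_{k+1}\le\zeta_{k+1}+\alpha\sum_{j\le k}y_j\le\zeta_{k+1}+\frac{65}{599}<\zeta_{k+1}+\frac18.$$

This completes the induction and shows that $y_k\le1/599$ throughout.

For $k\ge5K/6$, (9) gives $u_k\ge\frac{63}{64}\cdot\frac54>1.23$, so $x_k>0.773$. By switching to action 1, agent 2 gains

$$(1-y_k)\big((1-\xi)x_k-3/4\big)>1/50.$$

At least $K/6-1\ge K/8$ of the indices $0,\dots,K-1$ satisfy $k\ge5K/6$. ∎
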